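\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A sharp H\"older threshold for the boundary controllability of the hinged biharmonic Schr\"odinger equation with modulated dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation $i\partial_ty=-\partial_x^4y+G'(t)\partial_x^2y$ on an interval with hinged ends, controlled through $\partial_x^2y$ at one end. When $G'$ is a negative constant, Ammari and Bouzidi showed that exact controllability fails precisely on a countable set of critical values. We prove that, in any time $T>0$, these constants are the only exceptions among all real modulations $G\in C^\alpha[0,T]$ with $\alpha>1/2$. The exponent cannot be lowered. Arbitrarily close to any such $G$ in the $C^{1/2}$ norm, we construct a modulation for which the system is well posed but has infinitely many independent uncontrollable directions.
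\end{abstract}

\noindent{\it 2020 Mathematics Subject Classification}. 93B05, 93B07, 35Q41, 35B60, 42C15.\\
{\it Key words and phrases}. Biharmonic Schr\"odinger equation, dispersion management, boundary control, unique continuation, gap series.

\section{Introduction and main results}
This paper is concerned with the control system
\begin{equation}\label{sys}
\begin{cases}
i\partial_ty=-\partial_x^4y+\gamma(t)\partial_x^2y,&(t,x)\in(0,T)\times(0,\pi),\\
y(t,0)=y(t,\pi)=\partial_x^2y(t,\pi)=0,\ \ \partial_x^2y(t,0)=f(t),&t\in(0,T),\\
y(0,x)=y_0(x),&x\in(0,\pi),
\end{cases}
\end{equation}
in which the real coefficient $\gamma$ depends on time. Any other length reduces to $\pi$ by scaling. The coefficient enters only through a primitive $G$, which we call the modulation. Indeed, the component $y_n(t)$ of $y(t)$ on $\sqrt{2/\pi}\sin nx$ satisfies
\begin{equation}\label{duh}
y_n(t)e^{-i(n^4t+n^2G(t))}=y_n(0)e^{-in^2G(0)}+in\sqrt{\tfrac2\pi}\int_0^tf(t')e^{-i(n^4t'+n^2G(t'))}dt'.
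\end{equation}
We take \eqref{duh} as the definition of the solution for every continuous $G$, so that $\gamma=G'$ may be a distribution. We call \eqref{sys} \emph{well posed} if $(y_0,f)\mapsto y$ is bounded from $H^{-1}(0,\pi)\times L^2(0,T)$ to $C([0,T];H^{-1}(0,\pi))$. It is \emph{exactly controllable} at time $T$ if every $y_0\in H^{-1}(0,\pi)$ is steered to $y(T)=0$ by some $f\in L^2(0,T)$.

Fourth-order dispersion appears in Karpman's models of nonlinear optics \cite{Ka}. In a fiber, $t$ is the distance of propagation, and a variable $\gamma$ describes dispersion management. Rough modulations of the second-order equation were studied by de Bouard and Debussche \cite{BD} and by Chouk and Gubinelli \cite{CG}.

For coefficients independent of time, boundary controllability with clamped ends is proved in \cite{ZZ,AB2}, and internal controllability on the circle in \cite{CC}. Hinged ends behave differently. Ammari and Bouzidi \cite{AB} showed that, for constant $\gamma<0$, System \eqref{sys} fails to be exactly controllable precisely when $\gamma$ belongs to
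$$\Gamma^*=\{-(p^2+q^2):\ p,q\in\N^*,\ p<q\}.$$
For variable $\gamma$, formula \eqref{duh} leads to the restriction of the sums $\sum c_ne^{i(n^4t+n^2s)}$ to the curve $s=G(t)$. These sums are special solutions of the periodic Schr\"odinger equation. Observation of that equation along segments is treated by Jaming and Komornik \cite{JK}. The work closest to ours is that of Haak, Jaming, Wang and Wang \cite{HJWW}. They prove Ingham inequalities along smooth curves under curvature hypotheses, and they restrict the curves on which a finite sum can vanish. Their sums contain frequencies of both signs, whereas we make essential use of the positivity and sparsity of the squares.

We determine how far the theorem of \cite{AB} extends in the H\"older scale. Above the exponent $1/2$, no new obstruction appears, and every non-constant $\gamma$ removes the old one.

\begin{theorem}\label{T1}
Let $T>0$, $\alpha>1/2$ and $G\in C^\alpha([0,T];\R)$. Then System \eqref{sys} is well posed. It is exactly controllable at time $T$ if and only if $G$ is not an affine function with slope in $\Gamma^*$.
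\end{theorem}

This covers every $\gamma\in L^p(0,T)$ with $p>2$, without any condition of sign, size or monotonicity. At the exponent $1/2$ the conclusion fails, even near non-critical constants.

\begin{theorem}\label{T2}
Let $T>0$, $\alpha>1/2$, $G_0\in C^\alpha([0,T];\R)$ and $\eta>0$. There is a real $G$ with $\|G-G_0\|_{C^{1/2}[0,T]}<\eta$ such that System \eqref{sys} is well posed, but the data that can be steered to zero at time $T$ lie in a closed subspace of infinite codimension in $H^{-1}(0,\pi)$.
\end{theorem}

For a critical constant this codimension is finite. The modulations in Theorem \ref{T2} are resonant ones, and roughness alone is not an obstruction, as white noise dispersion shows.

\begin{proposition}\label{P3}
Let $T>0$ and $G(t)=\gamma_0t+\sigma B(t)$, where $B$ is a Brownian motion, $\gamma_0\in\R$ and $\sigma>0$. For almost every path, System \eqref{sys} is well posed and exactly controllable at time $T$, the control being allowed to depend on the whole path.
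\end{proposition}

The main difficulty in Theorem \ref{T1} is unique continuation. Only three of the four Cauchy data of an unobserved solution are known to vanish at $x=0$. Moreover, without invariance under time translations, the question does not reduce to eigenfunctions. We treat the graph of $G$ as a free boundary and prove that a piece of it is analytic, then that the solution has finitely many modes, and finally that the graph is straight.

Several tools come from elsewhere. Identity \eqref{glob} is a global relation in the sense of Fokas and Pelloni \cite{FP}. The condition $\alpha>1/2$ in Lemma \ref{ana} is Gevrey's condition for heat potentials \cite{Ge}, and Theorem \ref{T2} is analogous to the $C^{1/2}$ boundaries with singular caloric measure of Kaufman and Wu \cite{KW}. Nodal curves of trigonometric sums were complexified by Bourgain and Rudnick \cite{BR}. We also use a maximal term argument of Erd\H os and Macintyre \cite{EM} and the symmetry of toral polynomials \cite{AMS}.

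Section \ref{S2} treats the high frequencies. Section \ref{S3} establishes observability and Theorem \ref{T1}. Sections \ref{S4} and \ref{S5} prove Theorem \ref{T2} and Proposition \ref{P3}.

\section{High frequency analysis}\label{S2}
We index sequences by $\Lambda=\{n^2:n\in\N^*\}$, and give $L^2=L^2(0,T)$ the inner product $\ip uv=\frac1T\int_0^Tu\bar v$. For a function $H$ and a finitely supported sequence $c$, put
$$e^H_\mu(t)=e^{i(\mu^2t+\mu H(t))},\qquad S_Hc=\sum_{\mu\in\Lambda}c_\mu e_\mu^H,\qquad (Dc)_\mu=\mu c_\mu.$$
When $S_H$ is bounded, we extend it to $\ell^2=\ell^2(\Lambda)$. We write $\Pi_A$ for the projection on the indices in $A$, and $\one_\mu$ for the basis vectors of $\ell^2$. Up to a constant factor, $S_Gc$ is the trace $\partial_xy(\cdot,0)$ of an uncontrolled solution with $H^1_0$ norm $\|c\|$.

\begin{lemma}\label{dual}
If $S_G$ is bounded, then \eqref{sys} is well posed, and there is an isomorphism $H^{-1}(0,\pi)\to\ell^2$ taking the set of data that can be steered to zero onto the range of $S_G^*$.
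\end{lemma}
\begin{proof}
The integrals in \eqref{duh} are the entries of $TS_G^*(1_{[0,t]}f)$, which is a continuous $\ell^2$-valued function of $t$. The isomorphism is $y_0\mapsto(n^{-1}y_n(0)e^{-in^2G(0)})$.
\end{proof}

\begin{lemma}\label{lya}
Let $H\in C^1[0,T]$ be real, let $S$ be the restriction of $S_H$ to a finite set of indices, and let $K=S^*S-I$. Then
\begin{equation}\label{ly}
DK+KD=\mathcal R-S^*H'S,\qquad\|\mathcal R\|\le C_0,
\end{equation}
where $C_0$ depends only on $T$ and on a bound for $\|H\|_\infty$. For finite $A,B\subset\Lambda$,
\begin{equation}\label{blk}
\|\Pi_B(S_H^*S_H-I)\Pi_A\|\le\frac{C_0+\|H'\|_\infty\|S_H\Pi_A\|\,\|S_H\Pi_B\|}{\min A+\min B}.
\end{equation}
Moreover,
\begin{equation}\label{hi}
\|S_H\Pi_{\ge N}\|\le2\quad\text{if }N\ge\max(C_0,\|H'\|_\infty).
\end{equation}
\end{lemma}
\begin{proof}
Define $\mathcal R$ by \eqref{ly}. We have $(e^H_\mu\overline{e^H_\nu})'=i(\mu-\nu)(\mu+\nu+H')e^H_\mu\overline{e^H_\nu}$. Hence the off-diagonal entries of $\mathcal R$ are $[e^H_\mu\overline{e^H_\nu}]_0^T/(iT(\mu-\nu))$, and its diagonal entries are $[H]_0^T/T$. Since $|n^2-m^2|\ge(n-m)^2$, Schur's test bounds $\mathcal R$. The formula
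$$K=\int_0^\infty e^{-vD}(\mathcal R-S^*H'S)e^{-vD}dv$$
gives \eqref{blk}. For $A=B\subset[N,\infty)$, the number $X=\|S_H\Pi_A\|^2$ therefore satisfies $X\le\frac32+\frac12X$, which proves \eqref{hi}.
\end{proof}

We shall also use the expansion, valid for finite $A$,
\begin{equation}\label{tay}
S_{H+g}\Pi_A=\sum_{r\ge0}\frac{(ig)^r}{r!}S_H\Pi_AD^r.
\end{equation}
If $\|g\|_\infty\max A\le\kappa$, it gives $\|S_{H+g}\Pi_A\|\le e^\kappa\|S_H\Pi_A\|$ and
\begin{equation}\label{tay2}
\|(S_{H+g}-S_H)\Pi_Ac\|\le e^\kappa\|g\|_\infty\|S_H\Pi_A\|\,\|D\Pi_Ac\|.
\end{equation}

\begin{proposition}\label{HF}
Let $G\in C^\alpha([0,T];\R)$ with $1/2<\alpha<1$.\\
{\bf(a)} $S_G$ is bounded and $S_G^*S_G-I$ is compact.\\
{\bf(b)} If $c\in\ell^2$ and $S_Gc=0$, then $Dc\in\ell^2$, and so $c\in\ell^1$. Put $h=S_GDc\in L^2$ and
$$M(t,k)=e^{-i(k^2t+kG(t))}\sum_\mu\frac{c_\mu e_\mu^G(t)}{\mu-k},\qquad k\in\C\setminus\Lambda.$$
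Then, for $0\le a<b\le T$,
\begin{equation}\label{glob}
M(b,k)-M(a,k)=i\int_a^bh(t)e^{-i(k^2t+kG(t))}dt.
\end{equation}
\end{proposition}
\begin{proof}
{\bf(a)} Let $\delta=2\alpha-1$, $\Delta_j=\Pi_{[2^{j-1},2^j)}$ and $\Sigma_j=\Pi_{<2^j}$. Extending $G$ by constants and mollifying at scale $4^{-j}$, we get smooth real functions $G_j$ with
$$\|G-G_j\|_\infty\le C2^{-(1+\delta)j},\qquad\|G_j'\|_\infty\le C2^{(1-\delta)j}.$$
By \eqref{hi}, the norms $\|S_{G_j}\Delta_j\|$ are bounded. Let $H$ be $G$ or one of the $G_m$ with $m\ge j$. Then \eqref{tay} gives $\|S_H\Delta_j\|\le C$. In particular $\|S_{G_j}\Delta_l\|\le C$ for $l\le j$, and \eqref{tay2} gives $\|(S_H-S_{G_j})\Delta_l\|\le C2^{-\delta j}$. Applying \eqref{blk} to $G_j$, we obtain
$$\|\Delta_j(S_H^*S_H-I)\Delta_l\|\le C2^{-\delta j},\qquad l\le j.$$
These bounds are summable over $l\le j$, and the remaining blocks are adjoints of these. This proves (a). It also shows that the operators $K_\infty=S_G^*S_G-I$ and $K_m=\Sigma_m(S_{G_m}^*S_{G_m}-I)\Sigma_m$ satisfy
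\begin{equation}\label{unif}
\|K_m\|\le C,\qquad\|K_m(I-\Sigma_J)\|\le C2^{-\delta J/2}\qquad(m\le\infty,\ J\ge1).
\end{equation}

{\bf(b)} Constants may now depend on $c$. Let $S=S_{G_j}\Sigma_j$, $u=\Sigma_jc$, $f_j=Su$ and $\tau_j=\|c-u\|$. By \eqref{tay2}, $\|S-S_G\Sigma_j\|\le C2^{-\delta j}$. Since $f_j=(S-S_G)u-S_G(c-u)$, relations \eqref{tay2} and \eqref{unif} yield
\begin{equation}\label{fj}
\begin{aligned}
\|f_j\|&\le C2^{-(1+\delta)j}\|Du\|+C\tau_j,\\
\|S^*f_j\|&\le C2^{-(1+\delta)j}\|Du\|+C2^{-\delta j/2}\tau_j.
\end{aligned}
\end{equation}
Identity \eqref{ly}, applied to $u$, reads
$$Du=K_jDu+DS^*f_j+S^*G_j'f_j-\mathcal Ru.$$
By \eqref{unif} with a fixed large $J$, we have $\|K_jDu\|\le\frac12\|Du\|+C$. For large $j$ the terms containing $\|Du\|$ can thus be absorbed, and
\begin{equation}\label{boot}
\|D\Sigma_jc\|\le C+C2^{(1-\delta/2)j}\tau_j.
\end{equation}
Suppose that $\tau_j=O(2^{-\beta j})$ with $\beta\ge0$. By \eqref{boot}, $\|\Delta_jc\|$, and hence $\tau_j$, is $O(2^{-\beta'j})$ with $\beta'=\min(1,\beta+\delta/2)$. Starting from $\beta=0$, we reach $\beta=1$ in finitely many steps. Then \eqref{boot} gives $Dc\in\ell^2$.

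Define $M_j$ like $M$, with $(G_j,\Sigma_jc)$ in place of $(G,c)$. Then
\begin{equation}\label{dM}
\partial_tM_j=i\big(S_{G_j}\Sigma_jDc+(k+G_j')f_j\big)e^{-i(k^2t+kG_j)}.
\end{equation}
In $L^2$ we have $S_{G_j}\Sigma_jDc\to h$. Also $(k+G_j')f_j\to0$, because $\|f_j\|=O(2^{-j})$ by \eqref{fj}. Integrating and letting $j\to\infty$ gives \eqref{glob}.
\end{proof}

\section{Observability of the modulated equation}\label{S3}
The aim of this section is the following uniqueness result.

\begin{proposition}\label{UC}
Let $G\in C^\alpha([0,T];\R)$ with $1/2<\alpha<1$. If $S_Gc=0$ for some $c\in\ell^2\setminus\{0\}$, then $G$ is affine with slope in $\Gamma^*$.
\end{proposition}

We fix such $G$ and $c$. Let $R=e^\rho\in[1,\infty]$ be the radius of convergence of $\sum c_\mu z^{\mu^2}$. The function
$$F(\theta,s)=\sum_\mu c_\mu e^{i(\mu^2\theta+\mu s)}$$
is holomorphic on $\{\Im\theta>-\rho\}\times\C$. For $\Im u>0$ and $x\in\C$, let
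$$E(u,x)=\frac1{2\pi}\int_\R e^{i(k^2u+kx)}dk=(-4\pi iu)^{-1/2}e^{-ix^2/(4u)}.$$

\begin{lemma}\label{rep}
Let $0\le a<b\le T$. There is a holomorphic function $W$ on $\{a<\Re\theta<b\}\times\C$ such that, on the part of this set where $\Im\theta>0$,
\begin{equation}\label{re}
F(\theta,s)=W(\theta,s)+\int_a^bE(\theta-t,s-G(t))h(t)\,dt.
\end{equation}
The same holds on any real interval $[a,b]$ for any sequence $c$, continuous complex-valued $G$ and integrable $h$, provided that $\sum|c_\mu e^G_\mu(t)|<\infty$ for $t=a,b$ and that \eqref{glob} holds.
\end{lemma}
\begin{proof}
For $t=a,b$, put $I_t^\pm=\frac1{2\pi i}\int_{\R\pm i}M(t,k)e^{i(k^2\theta+ks)}dk$. By \eqref{glob}, the integral in \eqref{re} equals $I_b^+-I_a^+$. The residue theorem, applied term by term, gives $I_b^+-I_b^-=F$. So \eqref{re} holds with $W=I_a^+-I_b^-$.

Each integrand is $e^{i(k^2(\theta-t)+k(s-G(t)))}$ times a function of $k$ which is holomorphic and bounded away from $[1,\infty)$. Since $0<\arg(\theta-a)<\pi/2$, the contour of $I_a^+$ can be turned to $e^{i\pi/4}\R$: no pole is crossed, and Gaussian decay holds throughout. The new integral is holomorphic for $\Re\theta>a$. In the same way, turning the contour of $I_b^-$ to $e^{-i\pi/4}\R$ extends it to $\Re\theta<b$.
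\end{proof}

\begin{lemma}\label{ana}
There are a disc $\Omega$ centered in $(0,T)$ and a holomorphic function $g$ on $\Omega$ such that $g=G$ on $\Omega\cap\R$ and $F(\theta,g(\theta))=0$ on the upper half of $\Omega$.
\end{lemma}
\begin{proof}
We use \eqref{re} on $[0,T]$. Since $c\in\ell^1$, for every $t_0\in[0,T]$,
\begin{equation}\label{bv}
F(t_0+i\tau,G(t_0))\to0\quad\text{as }\tau\downarrow0.
\end{equation}
Suppose first that $h=0$. Then $F=W$ and $W(t,G(t))=0$ on $(0,T)$. As $W\not\equiv0$, there is a least $r\ge1$ with $\partial_s^rW(t,G(t))\not\equiv0$. The implicit function theorem for $\partial_s^{r-1}W$ extends $G$ holomorphically near some point, and the identity theorem concludes.

Now let $h\ne0$. Take $t_0\in(0,T)$, $\tau>0$ and $x\in\C$ with $|x|\le\sqrt\tau$. Write $u=t_0-t+i\tau$ and $d=G(t_0)-G(t)$. Then
\begin{equation}\label{Fs}
(F_s-W_s)(t_0+i\tau,G(t_0)+x)=\int_0^TE_x(u,x+d)h(t)\,dt.
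\end{equation}
We have $|x|+|d|\le C|u|^{1/2}$, and in this range $|E_{xx}|\le C|u|^{-3/2}$. Since $E_x(u,0)=0$,
\begin{equation}\label{ker}
|E_x(u,x+d)-E_x(u,x)|\le C|t-t_0|^{\alpha-3/2},\qquad|E_x(u,x)|\le C|x|\,|u|^{-3/2}.
\end{equation}
Take $x=0$ and let $\tau\to0$. As functions of $t_0$, $F_s(t_0+i\tau,G(t_0))=iS_G(e^{-\tau D^2}Dc)$ tends to $ih$ in $L^2$. Hence, almost everywhere,
\begin{equation}\label{ie}
ih(t_0)=W_s(t_0,G(t_0))+\int_0^TN(t_0,t)h(t)\,dt,
\end{equation}
where $N(t_0,t)=E_x(t_0-t+i0,d)$ is continuous off the diagonal and is $O(|t-t_0|^{\alpha-3/2})$. Since $\alpha-3/2>-1$, finitely many applications of Young's inequality give $h\in L^\infty_{\rm loc}(0,T)$. Then \eqref{ie} shows that $h$ is continuous in $(0,T)$.

Fix $t_*\in(0,T)$ with $\kappa:=ih(t_*)\ne0$. We claim that
\begin{equation}\label{lim}
F_s(t_0+i\tau,G(t_0)+x)\to\kappa\quad\text{as }(t_0,\tau)\to(t_*,0),\text{ uniformly for }|x|\le\sqrt\tau.
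\end{equation}
By the first bound in \eqref{ker} and uniform integrability, the contribution of $E_x(u,x+d)-E_x(u,x)$ to \eqref{Fs} tends to $\int_0^TN(t_*,t)h(t)dt$. By the second bound, $t\mapsto E_x(u,x)$ is bounded in $L^1(\R)$, and tends to zero in $L^1\cap L^\infty$ outside any neighborhood of $t_*$. Its integral over $\R$ vanishes, by Cauchy's theorem in the upper half-plane of $u$. Since $h$ is continuous at $t_*$, its contribution tends to zero. With \eqref{ie}, this proves \eqref{lim}.

Thus $|F_s(\theta,G(t_0)+x)-\kappa|\le|\kappa|/8$ for $|x|\le\sqrt\tau$, whenever $\theta=t_0+i\tau$ lies in a small upper half-disc centered at $t_*$. Cauchy's inequality gives
$$|\partial_\tau F(\theta,G(t_0))|=|F_{ss}(\theta,G(t_0))|\le|\kappa|/(8\sqrt\tau).$$
By \eqref{bv}, $|F(\theta,G(t_0))|\le|\kappa|\sqrt\tau/4$. Consequently
$$|F(\theta,G(t_0)+x)-\kappa x|\le\tfrac38|\kappa|\sqrt\tau,\qquad|x|\le\sqrt\tau.$$
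By Rouch\'e's theorem, $F(\theta,\cdot)$ has exactly one zero $g(\theta)$ with $|g(\theta)-G(t_0)|<\sqrt\tau$, and this zero is simple. By uniqueness and the implicit function theorem, $g$ is holomorphic. It extends continuously to the diameter, with the real values $G$. The Schwarz reflection principle finishes the proof.
\end{proof}

We next use Fabry's gap theorem \cite[Chapter 5]{Mo}: if $m_n/n\to\infty$ and $\sum a_nz^{m_n}$ has a finite positive radius of convergence, then it cannot be continued across any point of its circle of convergence.

\begin{lemma}\label{fab}
Assume that $\rho<\infty$, and let $g$ be holomorphic in a disc centered at a point $\theta_0$ with $\Im\theta_0=-\rho$. Then $F(\theta,g(\theta))$ does not vanish identically on the upper half of the disc.
\end{lemma}
\begin{proof}
Suppose that it does. Take $r>0$ small and move the origin to $\theta_0+ir/2$, which only changes the coefficients $c_\mu$. The boundary of convergence is now $\Im\theta=-r/2$. The function $g$ is holomorphic for $|\theta|<3r$, with $|g'|$ bounded independently of $r$. Put $h(\theta)=-iF_s(\theta,g(\theta))$. Termwise differentiation, as in \eqref{dM}, gives \eqref{glob} on $[-2r,2r]$ with $G=g$. So \eqref{re} holds for this interval.

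Let $B=\{|\theta|<r\}$ and let $B^+$ be its upper half. Differentiating \eqref{re} in $s$, we find
\begin{equation}\label{vol}
ih(\theta)=W_s(\theta,g(\theta))+\int_{-2r}^{2r}(\theta-t)^{-1/2}A(\theta,t)h(t)\,dt,\qquad\theta\in B^+.
\end{equation}
Here $A$ is a constant multiple of $\omega e^{-i(\theta-t)\omega^2/4}$, with $\omega=(g(\theta)-g(t))/(\theta-t)$. It is holomorphic in both variables and bounded independently of $r$.

The term $W_s$ and the integral over $r\le|t|\le2r$ extend to bounded holomorphic functions on $B$. In the remaining integral, we deform $[-r,r]$ into $[-r,\theta]\cup[\theta,r]$. It becomes
$$\mathcal Kh(\theta)=\sum_\pm\pm(\theta\pm r)^{1/2}\int_0^1A(\theta,t_\pm)h(t_\pm)\frac{dv}{\sqrt v},\qquad t_\pm=\theta-v(\theta\pm r).$$
The square roots extend holomorphically to $B$. So $\mathcal K$ acts on both $H^\infty(B)$ and $H^\infty(B^+)$, commutes with restriction, and has norm at most $C\sqrt r<1$. Equation \eqref{vol} is therefore uniquely solvable in both spaces. Since $h\in H^\infty(B^+)$, it extends holomorphically to $B$.

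In \eqref{re} we may now replace $[-3r/4,3r/4]$ by the lower semicircle with the same ends. This continues $F(\theta,0)$ to $|\theta|<3r/4$, across the line $\Im\theta=-r/2$. As $F(\theta,0)=\sum c_{n^2}z^{n^4}$ with $z=e^{i\theta}$, this contradicts Fabry's theorem.
\end{proof}

\begin{lemma}\label{fin}
The sequence $c$ has finite support.
\end{lemma}
\begin{proof}
Lemmas \ref{ana} and \ref{fab} exclude $\rho=0$, so $R>1$. Put
$$P(z,w)=\sum_\mu c_\mu z^{\mu^2}w^\mu,\qquad\iota(z,w)=(1/\bar z,1/\bar w),\qquad\mathcal A=\{1/R<|z|<R\}.$$
Factoring out the lowest monomial of $P$, we see that for each $R'<R$,
\begin{equation}\label{low}
\inf\{|w|:\ P(z,w)=0,\ 0<|z|\le R',\ w\ne0\}>0.
\end{equation}
Let $V$ be the set $\{P=\overline{P\circ\iota}=0\}\subset\mathcal A\times\C^*$ with its isolated points removed. It is an $\iota$-invariant analytic set of pure dimension one. It is not empty, since it contains a piece of the curve $(e^{i\theta},e^{ig(\theta)})$ of Lemma \ref{ana}. By \eqref{low} and invariance, $|w|$ is bounded above and away from zero on the part of $V$ over any compact subset of $\mathcal A$. So $V$ is analytic in $\mathcal A\times\C$ and projects properly to $\mathcal A$. Such a set has the form
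$$V=\{w^d+a_1(z)w^{d-1}+\dots+a_d(z)=0\},$$
with $d\ge1$ and $a_j$ holomorphic in $\mathcal A$, see \cite[Chapter 1]{Ch}. Here $a_d$ has no zeros.

\emph{Step 1: $R=\infty$.} Suppose that $R<\infty$. The mean of $\log|a_d|$ on $|z|=r$ is affine in $\log r$, so it stays bounded as $r\downarrow1/R$. Over each of these circles, $V$ therefore has a point with $|w|\le C$. With \eqref{low}, it follows that $V$ accumulates at some $(z_0,w_0)$ with $|z_0|=1/R$ and $w_0\in\C^*$.

Near this point $P$ is holomorphic, and $P(z_0,\cdot)\not\equiv0$. By Weierstrass preparation, its zero set is locally a finite covering of a small disc $U\ni z_0$, branched at most over $z_0$. Over the simply connected set $U\cap\mathcal A$, this covering consists of finitely many holomorphic graphs. The set $V$ meets one of them, say $w=w(z)$, in an uncountable set, and hence contains it. The function $w(z)$ continues without zeros across a point $z_1\ne z_0$ of $U\cap\{|z|=1/R\}$. Then $\tilde w(z)=1/\overline{w(1/\bar z)}$ is holomorphic and nonzero near the point $1/\bar z_1$ of $|z|=R$, and $P(z,\tilde w(z))=0$ there for $|z|<R$. In logarithmic coordinates, this contradicts Lemma \ref{fab}.

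\emph{Step 2: $P$ is a polynomial.} By \eqref{low} and invariance, $w$ is bounded on $V\cap\{|z|\ge1\}$. So the $a_j$ are holomorphic at infinity, and $V$ has a nonzero branch $w(z)$ given by a convergent Puiseux series at infinity. Consequently $p(x)=\log|w(e^x)|$ satisfies $|p'|\le L$ on some half-line $[x_0,\infty)$. For $\mu$ in the support of $c$, put
$$\varphi_\mu(x)=\log|c_\mu|+\mu^2x+\mu p(x).$$
The numbers $e^{\varphi_\mu(x)}$ are the moduli of the terms of the series $P(e^x,w(e^x))=0$, and
\begin{equation}\label{slo}
(\varphi_\mu-\varphi_\nu)'\ge\tfrac12(\mu^2-\nu^2)\quad\text{if }\mu>\nu\text{ and }\mu\ge2L.
\end{equation}
Suppose that the support is infinite. The sets $J_\mu=\{x\ge x_0:\varphi_\mu(x)=\max_\nu\varphi_\nu(x)\}$ cover the half-line. By \eqref{slo}, each is bounded, and $J_\mu$ is an interval if $\mu\ge2L$. Since $\sum_{\mu\in\Lambda}1/\mu<\infty$, infinitely many $J_\mu$ have length at least $1/\mu$. At the midpoint of such an interval, \eqref{slo} gives
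$$\varphi_\nu\le\varphi_\mu-\frac{|\mu^2-\nu^2|}{4\mu}\le\varphi_\mu-\frac{|\mu-\nu|}4.$$
The vanishing of the series then forces $1\le\sum_{\nu\in\Lambda\setminus\{\mu\}}e^{-|\mu-\nu|/4}$. This is false for large $\mu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{UC}]
By Lemma \ref{fin}, $P$ is a polynomial. It vanishes at the points $(e^{it},e^{iG(t)})$ of the torus $\mathbb T^2=\{|z|=|w|=1\}$, so it has at least two terms. Let $m$ be the sum of the least and the greatest element of the support of $c$. Then $-m\in\Gamma^*$.

The Newton polygon of $P$ has the vertices $(\mu^2,\mu)$ with $c_\mu\neq0$. We regard a segment as a polygon with two parallel sides. The sides joining consecutive elements $\mu,\nu$ of the support have the pairwise distinct directions $(\mu+\nu,1)$. The remaining side has direction $(m,1)$. So $(m,1)$ is the only direction that two sides can share.

Let $Q$ be an irreducible factor of $P$, of bidegree $(d_1,d_2)$, with infinitely many zeros on $\mathbb T^2$. The polynomial $z^{d_1}w^{d_2}\overline{Q\circ\iota}$ shares these zeros. By B\'ezout's theorem and comparison of degrees, it is a constant multiple of $Q$. Thus the Newton polygon of $Q$ is centrally symmetric, and its sides come in parallel pairs. The Newton polygon of a product is the Minkowski sum of those of the factors, so each such pair yields a pair of parallel sides for $P$. It follows that the polygon of $Q$ is a segment of direction $(m,1)$. In other words, up to a monomial, $Q$ is a polynomial in $z^mw$.

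Therefore $z^mw$ takes finitely many values on $\{P=0\}\cap\mathbb T^2$. By continuity, $mt+G(t)$ is constant on $[0,T]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We may assume that $\alpha<1$. Well-posedness follows from Lemma \ref{dual} and Proposition \ref{HF}. If $G$ is not affine with slope in $\Gamma^*$, then $S_G^*S_G$ is an injective compact perturbation of the identity, and so it is invertible. This is the observability inequality $\|c\|\le C\|S_Gc\|$. Hence $S_G^*$ is onto, and Lemma \ref{dual} gives exact controllability. If $G'\equiv-(p^2+q^2)$ with $p<q$, then $e^G_{p^2}$ and $e^G_{q^2}$ are proportional and $S_G^*$ is not onto, as found in \cite{AB}.
\end{proof}

\section{Proof of Theorem \ref{T2}}\label{S4}
We show that a small resonant oscillation of the modulation gives one high mode a prescribed low frequency part. Many such modes together can then cancel the trace left by earlier ones. Below, analytic means real-analytic near $[0,T]$, with real or complex values.

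\begin{lemma}\label{step}
There is $\eps_0\in(0,1/10]$ with the following property. Let $0<\eps\le\eps_0$, let $H$ be real, analytic and not affine, and let $b$ be analytic with $\|b\|_\infty\le\eps$. For large $\la\in\Lambda$ there are real, analytic, non-affine functions $H^\la$ such that:\\
{\bf(a)} $\|H^\la-H\|_\infty\le5\eps/\la$ and $\|(H^\la-H)'\|_\infty\le5\eps\la$.\\
{\bf(b)} If $\|S_H\Pi_{>N}\|\le2$, then $\|S_{H^\la}\Pi_{>N}\|\le5$.\\
{\bf(c)} For every $\phi\in C^\infty[0,T]$, $\|S_{H^\la}^*\phi-S_H^*\phi-\ip\phi b\one_\la\|\to0$ as $\la\to\infty$.
\end{lemma}
\begin{proof}
If $\eps_0$ is small, the real-analytic inverse function theorem gives an analytic $\beta$ with $|\beta|\le2\eps$ and
\begin{equation}\label{bes}
b=\beta\sum_{m\ge0}\frac{(-|\beta|^2)^m}{m!\,(m+1)!}.
\end{equation}
Write $e_\la=e_\la^H$ and set $H^\la=H+(\beta\bar e_\la-\bar\beta e_\la)/(i\la)$. For large $\la$, (a) holds, $H^\la$ is not affine, and $\|(H^\la)'\|_\infty\le\la$. In (b), the indices in $(N,\la)$ contribute at most $2e^{4\eps}<3$ by \eqref{tay}, and the others at most $2$ by \eqref{hi}. In particular, $\|S_{H^\la}\|$ stays bounded.

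To prove (c), we first show that for smooth $\psi$ and a fixed integer $k\ne0$,
\begin{equation}\label{osc}
\|S_H^*(\psi e_\la^k)-\delta_{k1}\ip\psi1\one_\la\|\to0.
\end{equation}
The entry of $S_H^*(\psi e_\la^k)$ of index $\mu$ is $\frac1T\int_0^T\psi e^{i\chi}$, where $\chi=(k\la^2-\mu^2)t+(k\la-\mu)H$. Call $\mu$ exceptional if $k>0$ and $|\sqrt\mu-k^{1/4}\sqrt\la|<1/2$. There is at most one such index. For all others, $|k\la^2-\mu^2|\ge\frac12\sqrt\la(\la+\mu)$. For large $\la$ we then have $|\chi'|\ge\frac14\sqrt\la(\la+\mu)$ and $|\chi''|\le C(\la+\mu)$. Integration by parts bounds the entry by $C\la^{-1/2}\mu^{-1}$, which tends to zero in $\ell^2$.

If $k=1$, the exceptional index is $\la$ and its entry is $\ip\psi1$. If $k\ge2$, the exceptional index satisfies $k\la-\mu\sim(k-\sqrt k)\la$. Now $\chi''=(k\la-\mu)H''$, and $H''$ has finitely many zeros. Van der Corput's lemma, applied outside small neighborhoods of these zeros, shows that the entry tends to zero. This proves \eqref{osc}.

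Fix $L\ge1$. By \eqref{tay},
$$\Pi_{\le L\la}S_{H^\la}^*\phi=\sum_{r\ge0}\frac{(D/\la)^r}{r!}\Pi_{\le L\la}S_H^*\big[(\bar\beta e_\la-\beta\bar e_\la)^r\phi\big],$$
and the series converges uniformly in $\la$. Expand each term in the powers $e_\la^k$. The term $r=0$ tends to $S_H^*\phi$. The terms with $k=0$ and $r\ge1$ tend to zero, because $(D/\la)^r\Pi_{\le L\la}\to0$ strongly. By \eqref{osc} and \eqref{bes}, the terms with $k\ne0$ add up to $\ip\phi b\one_\la+o(1)$. Finally, integration by parts gives
$$\ip\phi{e_\mu^{H^\la}}=-\mu^{-1}\ip{(H^\la)'\phi}{e_\mu^{H^\la}}+O(\mu^{-2})$$
uniformly in $\la$. Hence $\|\Pi_{>L\la}S_{H^\la}^*\phi\|\le C/L$. Letting $L\to\infty$ proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Choose a real non-affine polynomial $H_0$ with $\|H_0-G_0\|_{C^{1/2}}<\eta/2$, and let $\eps=\min(\eps_0,\eta/80)$.

\emph{Step 1: the construction.} At stage $q\ge1$ we apply Lemma \ref{step} to $H_{q-1}$, with a function $b_q$ and a frequency $\la_q$, to obtain $H_q$. We also choose integers $N_q$ with $0=N_0<N_1<\la_1<N_2<\la_2<\cdots$. We put $B_q=(N_q,N_{q+1}]$ and
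$$Y_qc=S_{H_q}\Pi_{B_q}c-c_{\la_q}b_q\qquad(q\ge1).$$
The stages are divided into consecutive finite nonempty groups $I_1,I_2,\dots$. Once the group $I_m$ is complete, we define the finitely supported sequences
$$\xi_m=|I_m|^{-1/2}\sum_{q\in I_m}\one_{\la_q},\qquad d_m=\xi_m+2d_{m/2},$$
with the convention $d_{m/2}=0$ for odd $m$. The $\xi_m$ are orthonormal, and $\|d_m\|\le2m-1$ by induction.

When we reach the first stage $q_m\ge m$ of $I_m$, the analytic function
$$r_m=2S_{H_{q_m-1}}d_{m/2}$$
is known. We choose the size of $I_m$ so that $\|r_m\|_\infty\le\eps|I_m|^{1/2}$, and set $b_q=-|I_m|^{-1/2}r_m$ for all $q\in I_m$.

It remains to choose $N_q$ and $\la_q$. At stage $q$, the operators $Y_l$ with $l\le q-2$ are known. Their ranges span a finite-dimensional space $\mathcal W_q$ of smooth functions. First take $N_q$ so large that $\|S_{H_{q-1}}\Pi_{>N_q}\|\le2$ and $\|\Pi_{>N_q}S_{H_{q-1}}^*\phi\|\le2^{-q}\|\phi\|$ on $\mathcal W_q$. Then take $\la_q\ge4^qN_q^2$ so large that (a) and (b) of Lemma \ref{step} hold, and that the norm in (c) is at most $2^{-q}\|\phi\|$ on $\mathcal W_q$. Whatever the later choice of $N_{q+1}$, we have
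\begin{equation}\label{ao}
\|Y_q\|\le6,\qquad\|Y_q^*Y_l\|\le12\cdot2^{-q}\quad(l\le q-2).
\end{equation}

\emph{Step 2: the limit.} Since $\la_{q+1}\ge2\la_q$, the $H_q$ converge uniformly to a real function $G$, with $\|G-H_{q-1}\|_\infty\le10\eps/\la_q$. The increment of $G-H_0$ over an interval of length $\tau$ is at most
$$\sum_q\min(10\eps/\la_q,\,5\eps\la_q\tau)\le30\eps\sqrt\tau.$$
So $\|G-H_0\|_{C^{1/2}}\le40\eps$ and $\|G-G_0\|_{C^{1/2}}<\eta$. Moreover,
\begin{equation}\label{err}
\|(S_G-S_{H_{q-1}})\Pi_{\le N_q}\|\le\sum_{\mu\le N_q}\mu/\la_q\le4^{-q}.
\end{equation}

\emph{Step 3: $S_G$ is bounded.} The $Y_q$ act on disjoint blocks of indices, so \eqref{ao} gives
$$\Big\|\sum_qY_qc\Big\|^2\le\Big(108+24\sum_qq2^{-q}\Big)\|c\|^2.$$
Together with \eqref{err}, this shows that the operator
$$U=S_{H_0}\Pi_{B_0}+\sum_{q\ge1}Y_q+\sum_{q\ge0}(S_G-S_{H_q})\Pi_{B_q}$$
is bounded. For finitely supported $c$,
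\begin{equation}\label{dec}
S_Gc=Uc+\sum_qc_{\la_q}b_q=Uc-\sum_m\ip c{\xi_m}r_m.
\end{equation}
The sequence $d_{m/2}$ is supported below $N_{q_m}$. By \eqref{err}, $r_m=2S_Gd_{m/2}+s_m$ with $\|s_m\|\le2m4^{-m}$. Taking $c=\xi_m$ in \eqref{dec}, we obtain the cancellation
\begin{equation}\label{can}
S_Gd_m=U\xi_m-r_m+2S_Gd_{m/2}=U\xi_m-s_m.
\end{equation}
Thus $r_{2m}=2U\xi_m-2s_m+s_{2m}$, while $r_m=0$ for odd $m$. Since the $\xi_m$ are orthonormal, it follows that $\|\sum a_mr_m\|^2\le C\sum|a_m|^2$ for all scalars $a_m$. By \eqref{dec}, $S_G$ is bounded.

\emph{Step 4: the kernel.} For odd $m$,
$$2^{-k}d_{2^km}=\sum_{l=0}^k2^{-l}\xi_{2^lm}$$
converges in $\ell^2$, as $k\to\infty$, to a nonzero sequence $c^{(m)}$. By \eqref{can}, the functions $S_Gd_{2^km}$ are bounded in $L^2$, so $S_Gc^{(m)}=0$. The sequences $c^{(1)},c^{(3)},c^{(5)},\dots$ have disjoint supports. Hence $\ker S_G$ has infinite dimension. The range of $S_G^*$ is orthogonal to it, and Lemma \ref{dual} concludes.
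\end{proof}

\section{Proof of Proposition \ref{P3}}\label{S5}
For $\mu\ne\nu$, put $\zeta=\frac12\sigma^2(\mu-\nu)^2-i(\mu-\nu)(\mu+\nu+\gamma_0)$. Then
$$\mathbb E\Big|\int_0^Te^G_\mu\overline{e^G_\nu}\Big|^2=2\Re\Big(\frac T\zeta-\frac{1-e^{-\zeta T}}{\zeta^2}\Big)\le\frac{2T\Re\zeta+4}{|\zeta|^2}\le\frac C{(\mu+\nu)^2}.$$
This is summable over $\Lambda^2$. So, almost surely, $S_G^*S_G-I$ is Hilbert--Schmidt, both on $(0,T)$ and on $(0,T/2)$. As in the proof of Theorem \ref{T1}, it suffices to show that $S_G$ is almost surely injective.

Condition on the path up to time $T/2$, and let $c^1,\dots,c^d$ be a basis of the kernel on $(0,T/2)$, which is finite-dimensional. Put $F_j(t,s)=\sum c^j_\mu e^{i(\mu^2t+\mu s)}$, with convergence in $L^2_{\rm loc}(\R^2)$. For almost every $t$, a nontrivial combination of the $F_j$ is a nonzero Hardy function of $s$, so it is nonzero almost everywhere. By induction on $d$ and expansion along a column, $\det(F_j(t_l,s_l))_{j,l}\ne0$ almost everywhere in $\R^{2d}$.

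For distinct $t_1,\dots,t_d\in(T/2,T)$, the vector $(G(t_l))_l$ has a conditional density. Using a subsequence of partial sums that converges almost everywhere in $\R^2$, we see that almost surely $S_Gc^j(t)=F_j(t,G(t))$ for almost every $t\in(T/2,T)$. By Fubini's theorem, almost surely $\det(S_Gc^j(t_l))_{j,l}\ne0$ for almost every $(t_l)\in(T/2,T)^d$. The functions $S_Gc^j$ are therefore linearly independent on $(T/2,T)$, and $S_G$ is injective on $(0,T)$. \qed

\end{document}
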